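# Inferring a Whole Distributed Dynamical System from One Noisy Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of nonlinear units are usually driven by unrecorded noise and seen through far fewer sensors than they have units. We study the extreme case: a synchronous graph dynamical system of unknown size, observed through one scalar sensor that may be attached to a single unit. The units are analytic circle maps, and the noise at each unit has a density with a kink, as Laplace noise does. We give an observability condition that holds for almost every network in which each unit has a path to the sensor. Among observable networks, the law of the observed series determines the number of units, the directed coupling graph, the maps, the sensor and all the noise laws. Feedback loops and expanding maps are allowed, and the noise need not be small. The proof reads the network from the singularities of the distribution of delay vectors. As a consequence, we obtain a strongly consistent information criterion for the graph.

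## 1 Introduction

Many physical and biological systems consist of nonlinear units that drive one another through a directed graph. In discrete time they are described by synchronous *graph dynamical systems* (GDSs). Cliff, Prokopenko and Fitch [1] posed the *structure learning* problem for such a system when the states are hidden, every unit is perturbed by noise, and only noisy scalar readings are available. They wrote the system as a dynamic Bayesian network (DBN) and used delay embeddings to derive a score for candidate graphs. Their work leaves open a question on which any score depends: do the readings determine the graph at all?

Embedding theorems do not answer this question. Without noise, they recover the global map only up to an arbitrary change of coordinates, which mixes the units. With unrecorded noise, each time step adds one unknown per unit but only one equation per sensor, so a delay vector no longer determines the state.

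In this paper we show that the noise which hides the trajectory also exposes the network. Our main result (Theorem 1) is that two observable networks whose scalar outputs have the same law are the same network, up to relabelling the units, rotating or reflecting each coordinate, and offsetting the sensor. The number of units, the graph, the maps and the sensor are all unknown. So are the laws of the dynamical noise and the measurement noise, and the latter is arbitrary. Observability holds for almost every choice of maps and sensor, provided every unit has a directed path to the sensor (Lemma 1). This proviso is necessary, because any other unit has no effect on the data. Finally, we give a penalised score that almost surely selects the true graph from one long time series (Theorem 2).

The key assumption is that each noise density has a *kink*, that is, one point at which some derivative jumps. The distribution of a long delay vector then has a faint singularity along the readings of noise-free orbits. It has another along the readings of orbits in which one unit is kicked once. These singularities play the role of perturbation experiments on units that are never measured. The main difficulty is that the distribution has many other singularities, which might cancel or imitate them. We exclude both possibilities using a differential form whose rank counts the hidden units.

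## 2 Related Work

Takens' theorem [3, 4] reconstructs a deterministic system from scalar readings. Stark et al. [5] extended it to stochastic forcing, but their reconstruction depends on the noise sequence. The scores in [1, 2] build on these theorems, assume an acyclic graph with a sensor at every vertex, and are not shown to be consistent. Convergent cross-mapping [7] also relies on reconstruction, and Cummins et al. [8] showed that in deterministic systems this approach yields at best the transitive closure of the graph. Joly [6] studied what a single cell reveals about the trajectories of a generic deterministic network.

Two recent papers address dynamical noise. Garcia et al. [9] base a stochastic embedding theory on the property that distinct initial states of a given diffusion produce distinct laws of the delay vector. Our question is whether distinct *systems* do. Wieck-Sosa and Shalizi [10] identify a $p$-parameter model from $2p+1$ random features, assuming that the map from parameters to laws is injective.

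In statistics, generic hidden Markov models with finitely many states are identifiable [11]. The closest results for continuous states assume injectivity of certain conditional expectation operators [12], an injective observation map [13, 14], or a state that is a function of finitely many readings [15]. For *linear* models, non-Gaussian noise is known to identify causal structure [16], also in the presence of hidden states [17, 18]. Theorem 1 is a nonlinear counterpart of these linear results. To our knowledge, it is the first published statement that one smooth scalar sensor identifies a nonparametric noisy network of unknown size.

Several of our tools are borrowed. Locating the singularities of an image measure at critical points is standard microlocal analysis [19], and such singularities are widely used in inverse problems, for example in [20]. Our rank argument is a geometric analogue of the Hankel rank of realisation theory [21]. The Noetherian argument in Section 3.2 goes back to Sontag [22]. The removal of unknown measurement noise follows Gassiat, Le Corff and Lehéricy [23], and the passage from identifiability to consistency follows an idea of Dembo and Peres [24].

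## 3 Background

This section collects the analytic tools used later. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$. Superscripts index vertices and subscripts index time. Covectors are rows, $e_i$ is the $i$th coordinate vector, and "smooth" means $C^\infty$. When two systems are compared, primes refer to the second.

### 3.1 Real-analytic geometry

We use two standard facts.

**(A1)** The ring of real-analytic functions on a torus is Noetherian [25]. Hence the common zero set of a sequence of such functions is the common zero set of finitely many of them.

**(A2)** Call a set *definable* if it is obtained by finitely many Boolean operations and projections from sets given by analytic equations and inequalities on compact boxes. A definable subset of a box is either nowhere dense or has interior. If the projection of a definable set has interior, then the projection has an analytic section over some non-empty open set [26].

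### 3.2 Embedding theory

Let $f:\mathbb T^M\to\mathbb T^M$ and $\psi:\mathbb T^M\to\mathbb R$ be analytic. Put $\psi_0=\psi$ and $\psi_{l+1}=\psi_l\circ f$. The *record* of a state $x$ is the sequence $(\psi_l(x))_{l\ge0}$. We call $x$ *resolved* if no other state has the same record and the covectors $d\psi_l(x)$ span $\mathbb R^M$. Let $O$ be the set of resolved states.

Given two systems, apply (A1) to the differences $\psi_l(x)-\psi'_l(x')$, to the corresponding differences within each system, and to the maximal minors formed from the $d\psi_l$ and from the $d\psi'_l$. This gives an *embedding dimension* $\kappa$ such that equality of records and the spanning property are both decided by the indices $l<\kappa$. By compactness, $O$ is open and the delay map $\Phi=(\psi_0,\dots,\psi_{\kappa-1})$ embeds it in $\mathbb R^\kappa$.

Let $U$ be the interior of the set of $x\in O$ whose record is that of some $x'\in O'$, and put $h(x)=x'$. Then $h=\Phi'^{-1}\circ\Phi$ is an injective analytic immersion of $U$, and

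$$\psi_l=\psi'_l\circ h\ \text{ on }U,\qquad h\circ f=f'\circ h\ \text{ on }U\cap f^{-1}(U).\tag{1}$$

The sets $O$ and $U$ and the graph of $h$ are definable. If the two systems coincide, then $U=O$ and $h$ is the identity.

### 3.3 Densities with a kink

A density $\rho$ on $\mathbb T$ has a *kink* if it is smooth on the closed interval $[0,2\pi]$ but not on the circle. The *order* of the kink is the least $k\ge1$ for which

$$c=\rho^{(k-1)}(0+)-\rho^{(k-1)}(0-)\neq0 .$$

Let $b$ be smooth and supported near $0$, and let $\vartheta$ be smooth and real with $\partial\vartheta\ne0$ on the support of $b$. Repeated integration by parts on each side of $0$ gives, for every $N>k$,

$$\int b\,\rho\,e^{-\mathrm i\tau\vartheta}=e^{-\mathrm i\tau\vartheta(0)}\sum_{l=k}^{N-1}b_l\,\tau^{-l}+O(\tau^{-N}),\qquad b_k=\frac{c\,b(0)}{(\mathrm i\,\partial\vartheta(0))^{k}},\tag{2}$$

as $\tau\to\infty$. If $b$ and $\vartheta$ depend smoothly on parameters in a compact set, so do the $b_l$, and the error is uniform.

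## 4 Representing noisy dynamical networks as DBNs

We use the additive-noise model of [1] with circle-valued vertices. We drop acyclicity and keep only one sensor.

**Definition 1 (Noisy synchronous GDS).** A noisy synchronous GDS with $M\geq 1$ vertices consists of:

- an analytic map $f=(f^1,\dots,f^M):\mathbb T^M\to\mathbb T^M$ whose derivative $Df$ is everywhere invertible;
- an analytic observation function $\psi:\mathbb T^M\to\mathbb R$;
- densities $\rho^i$ on $\mathbb T$ that are bounded away from zero, have no vanishing Fourier coefficient, and have a kink, of order $k_i$ and jump $c_i$;
- an arbitrary law on $\mathbb R$ for the measurement noise.

The state, the signal and the observation are the stationary processes

$$X^i_{n+1}=f^i(X_n)+\upsilon^i_{n+1},\qquad S_n=\psi(X_n),\qquad Y_n=S_n+\varepsilon_n,\tag{3}$$

where $\upsilon^i_n\sim\rho^i$, the $\varepsilon_n$ follow the measurement noise law, and all noise terms are independent.

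Placing the kink at $0$ loses nothing, since a shift can be absorbed into $f^i$. Wrapped Laplace and exponential laws of any scale qualify. So does a centred wrapped Gaussian mixed with any positive amount of centred Laplace noise. The condition on Fourier coefficients is used only to remove the measurement noise. The map $f$ need not be injective, so weakly coupled expanding maps are included. A unit with several independently perturbed coordinates is treated as several vertices.

The transition density of the DBN is $\prod_i\rho^i(x^i_{n+1}-f^i(x_n))$. It is bounded above and below, so there is a unique stationary density $\mu$, and $\mu$ is bounded and positive. It is also smooth. Indeed, $\mu=(\bigotimes_i\rho^i)*f_*\mu$, the operator $f_*$ preserves each Sobolev space, and the convolution gains one derivative.

The *graph* $G$ has an edge $j\to i$, for $j\neq i$, when $\partial_jf^i\not\equiv0$. A vertex is *sensed* when $\partial_i\psi\not\equiv0$. The *depth* $r_i$ is the length of a shortest directed path from $i$ to a sensed vertex. Thus $\partial_i\psi_l\equiv0$ for $l<r_i$. Put $\eta=d\psi\,(Df)^{-1}$.

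**Definition 2 (Observable GDS).** The GDS is *observable* if all depths are finite and:

- **(O1)** the resolved states are dense;
- **(O2)** no principal minor of $Df$, no function $\partial_i\psi_{r_i}$ and no component $\eta^i$ vanishes identically.

Both conditions concern the noise-free system only. Condition (O1) is weaker than the conclusion of Takens' theorem, and (O2) excludes exact cancellations.

We record one consequence of (O2). Let $R=\max_i r_i$. For $1\le q\le R$, let $F_q$ be the partial update that replaces $x^i$ by $f^i(x)$ when $r_i<q$ and leaves the other coordinates unchanged. A parent of $i$ has depth at most $r_i+1$, so every noise-free orbit satisfies

$$(x^i_{T-r_i})_{i\le M}=F_1\circ\dots\circ F_R\,(x_{T-R}),\qquad T\ge R.\tag{4}$$

The Jacobian determinant of $F_q$ is a principal minor of $Df$. Hence each $F_q$, and their composition, is a local diffeomorphism on a dense open set.

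**Lemma 1.** *Fix a directed graph and a non-empty set of sensed vertices that can be reached from every vertex. Take any $(f,\psi)$ as in Definition 1 in which $f^i$ depends only on $x^i$ and its parents, and $\psi$ only on the sensed coordinates. Add to each of these functions a random real Fourier series in its permitted variables. Suppose that the coefficients are independent, that each has a density, and that they are bounded by an exponentially decaying sequence small enough to keep $Df$ invertible. Then almost surely the result is observable and has the given graph and sensed set.*

*Proof.* Let $\theta$ be the sequence of coefficients, and call a change in finitely many of them, of any size, a *variation*. Applying Fubini's theorem to the countably many finite sets of coefficients gives two principles.

(a) Let $Q(\theta)$ be a Borel function that is analytic under variations. If for every $\theta$ some variation makes $Q$ non-zero, then $Q\ne0$ almost surely.

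(b) Consider countably many systems, each of $e+1$ analytic equations in $\theta$ and an unknown in $\mathbb T^e$. Almost surely, none has a solution at which the $e+1$ gradients in $\theta$ are independent. Indeed, with all but $e+1$ suitable coefficients fixed, such solutions form an $e$-dimensional manifold, whose projection to $\mathbb R^{e+1}$ is null.

Fix a state $x$, with noise-free orbit $(x_n)$. By interpolation, a variation can turn an initial segment of this orbit into any sequence starting at $x$ in which no vertex repeats a value. It can also prescribe the permitted entries of $Df$ and $d\psi$ along that segment. By (a), the following therefore hold almost surely.

1. $x^i_n\ne x^i_l$ for all $i$ and all $n\ne l$.
2. All permitted derivatives are non-zero at $x$, and $\partial_i\psi_{r_i}(x_n)\ne0$ for all $i,n$. For this, take every permitted derivative positive.
3. The principal minors of $Df(x)$ and the components of $d\psi(x)\operatorname{adj}Df(x)$ are non-zero. For this, take $d\psi$ positive on the sensed set, and $Df$ equal to the identity minus a small positive multiple of the adjacency matrix.
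4. The $d\psi_l(x)$ span. For this, use Lin's theorem [27]: a zero pattern with a free diagonal, in which every vertex reaches the output, admits an observable linear system.

It remains to exclude a state $x'\ne x$ with the same record. Let $(x'_n)$ be its orbit.

Suppose first that the orbits never merge. Then the set $I$ of vertices at which they differ infinitely often is non-empty. By (b), it suffices to show that the gradients of $\Delta_n=\psi_n(x)-\psi_n(x')$ span an infinite-dimensional space.

If $I$ contains a sensed vertex, vary $\psi$. For infinitely many $n$, the gradient is a difference of evaluations at two distinct points. By item 1, infinitely many points occur, so the span is infinite-dimensional.

Otherwise, take $j\in I$ of least depth, and a child $k$ of $j$ with $r_k=r_j-1$. Then $x'^k_n=x^k_n$ for large $n$. Let $u_n$ and $u'_n$ be the arguments of $f^k$ along the two orbits. By item 1, infinitely many $u_n$ differ from all other $u_l$ and from all $u'_l$. For such an $n$, vary $f^k$ by a trigonometric polynomial equal to $1$ at $u_n$ and to $0$ at the other arguments up to time $n+r_k$. The derivative of $\Delta_l$ is then zero for $l\le n+r_k$, while that of $\Delta_{n+1+r_k}$ is $\partial_k\psi_{r_k}(x_{n+1})\ne0$. This gives infinitely many independent gradients.

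Suppose now that the orbits merge. Let $l$ be the last time at which they differ, and let $I$ be the set of vertices at which they then differ. Treat $(x'^i_l)_{i\in I}$ as $|I|$ unknowns. They satisfy $f^i(x'_l)=f^i(x_l)$ for $i\in I$. They satisfy one more such equation, for $\psi$ if $I$ contains a sensed vertex, and otherwise for $f^k$ with $k\notin I$ a child of a vertex of $I$. Each of these $|I|+1$ functions can be varied at its argument at $x_l$ while staying fixed at its arguments at $x'_l,x_0,\dots,x_{l-1}$. The gradients are therefore independent, and (b) applies again.

Thus $x$ is almost surely resolved. Applying this to a countable dense set of states gives (O1), and items 2 and 3 give (O2). ∎

## 5 Learning synchronous GDSs from one time series

In this section we prove identifiability and then derive a score. We first describe the singularities of the law of a window of the signal (Sec. 5.1). We then show that those caused by quiet and once-kicked orbits can be neither cancelled nor imitated (Sec. 5.2). This identifies the network (Sec. 5.3) and gives a consistent criterion (Sec. 5.4). We end with two consequences for model dimension and information transfer (Sec. 5.5).

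### 5.1 Critical trajectories

Fix a window $0,\dots,L$ and put $S=(S_0,\dots,S_L)$. A *slot* is a pair $(n,i)$ with $1\le n\le L-r_i$. Noise at any other pair with $n\geq1$ cannot reach the sensor within the window, and we set it to zero.

A *trajectory* $\omega$ consists of an initial state $x_0$ and a value $\upsilon^i_n\in\mathbb T$ for each slot. It determines the states $x_n=f(x_{n-1})+\upsilon_n$ and the readings $\Psi(\omega)=(\psi(x_0),\dots,\psi(x_L))$. The law of $S$ is the image under $\Psi$ of the density $\mu(x_0)\prod\rho^i(\upsilon^i_n)$.

For $\lambda\in\mathbb R^{L+1}$, define covectors by

$$p_{L+1}=0,\qquad p_n=\lambda_n\,d\psi(x_n)+p_{n+1}Df(x_n).\tag{5}$$

Then $p_0$ is the derivative of $\lambda\cdot\Psi$ in $x_0$, and $p^i_n$ is its derivative in $\upsilon^i_n$.

A trajectory is *critical over* $(y,\lambda)$ if $\Psi(\omega)=y$, if $p_0=0$, and if at every slot either $\upsilon^i_n=0$ or $p^i_n=0$. It is *clean* if it is the only critical trajectory over $(y,\lambda)$ and $p^i_n\neq0$ at every slot with $\upsilon^i_n=0$.

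Fix a time $m$. The *quiet face* $\mathcal F_0$ consists of the trajectories with all noise values zero. For a vertex $i$, the *kicked face* $\mathcal F_i$ consists of those whose only non-zero noise value is $t=\upsilon^i_m$. The coordinates on these faces are $x_0$ and $(x_0,t)$ respectively.

**Lemma 2.** *Let $\varphi$ be a smooth real function with $d\varphi(y)=\lambda$, and let $w$ be a smooth complex function of the trajectory. For smooth $\chi$ supported sufficiently near $y$, put $J(\tau)=\mathbb E[w\,\chi(S)\,e^{-\mathrm i\tau\varphi(S)}]$.*

*(a) If no trajectory is critical over $(y,\lambda)$, then $J(\tau)=O(\tau^{-N})$ for every $N$.*

*(b) Let $\omega$ be clean over $(y,\lambda)$ and lie in a face $\mathcal F$. Suppose that, on $\mathcal F$ near $\omega$, the map $\Psi$ is an immersion and $\varphi\circ\Psi=0$. Then*

$$\tau^{K}J(\tau)\to\int_{\mathcal F\text{ near }\omega}\chi(\Psi)\,w\,A,\qquad A=\mu(x_0)\,[\rho^i(t)]\prod c_j\,(\mathrm i\,p^j_n)^{-k_j},\qquad K=\sum k_j .\tag{6}$$

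*The product and the sum run over the slots $(n,j)$ that are zero on $\mathcal F$. The bracket is present only when $\mathcal F=\mathcal F_i$, and the $p_n$ are computed from $d\varphi(\Psi)$.*

*Proof.* At a non-critical trajectory in $\Psi^{-1}(y)$, the phase $\varphi\circ\Psi$ has a non-zero derivative either in a coordinate of $x_0$ or in a slot whose value is away from the kink. Near that trajectory the integrand is smooth in this variable, so integration by parts makes its contribution $O(\tau^{-N})$. The space of trajectories is compact, and a partition of unity gives (a).

In (b), the same argument leaves only a small neighbourhood of $\omega$. There the phase has a non-zero derivative in each slot that is zero on $\mathcal F$. Apply (2) to these slots one after another, with $N>K$. The phase that remains is the restriction of $\varphi\circ\Psi$ to $\mathcal F$, which is zero. The leading term is (6). ∎

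If $w(\omega)\ne0$, then the limit in (6) is non-zero for a non-negative $\chi$ concentrated near $y$.

### 5.2 Deriving the singularities of an observable GDS

We now compare an observable GDS with a second, primed GDS. Let $\kappa$ be their common embedding dimension, and take $m=3\kappa$ and $L\ge6\kappa$. All depths of an observable GDS are less than $\kappa$.

For $a\in\{0,1,\dots,M\}$, let $B_a\subset\mathcal F_a$ be the set on which $x_0,\dots,x_L$ are resolved and all components of $\eta(x_{m-1})$ are non-zero. Each $x_n$ is a submersion on $\mathcal F_a$, so $B_a$ is open and dense. The map $\Psi$ is an immersion on $B_a$, because the blocks of $\kappa$ readings starting at times $0$ and $m$ embed $x_0$ and $x_m$.

Let $\Lambda_a$ be the set of pairs $(\omega,\lambda)$ with $\omega\in B_a$ critical over $(\Psi(\omega),\lambda)$. The conditions on $\lambda$ are $p_0=0$ and, when $a=i\ge 1$, also $p^i_m=0$. They say that $\lambda$ is conormal to the image of the face. Hence $\Lambda_a$ is an analytic vector bundle over $B_a$, and a phase $\varphi$ as in Lemma 2(b) exists at each of its points.

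**Lemma 3.**

*(i) For $n\in[\kappa,2\kappa]\cup[4\kappa,5\kappa]$, the map $(x_n,p_n)$ is a submersion on $\Lambda_a$.*

*(ii) On each fibre of $\Lambda_a$, the covector $p_n$ takes the value $\eta(x_{n-1})$ if $1\le n<4\kappa$, except when $n=m$ and $a\neq0$. It takes the value $d\psi_r(x_n)$ if $r\geq0$ and $4\kappa\le n\le L-r$.*

*(iii) On each fibre of $\Lambda_i$, with $i\ge1$, the covector $p_m$ takes every value with $p^i_m=0$.*

*Proof.* Suppose no kick occurs at times $l+1,\dots,l+\kappa-1$. Since $x_l$ is resolved, (5) shows that the entries of $\lambda$ in $[l,l+\kappa)$ can be chosen to give $p_l$ any value. They do not affect $p_n$ for $n\ge l+\kappa$. Below, entries of $\lambda$ that are not mentioned are zero.

(i) Use $[n,n+\kappa)$ to prescribe $p_n$, and then $[n-\kappa,n)$ to make $p_{n-\kappa}=0$. This gives $p_0=p_m=0$. So $p_n$ is onto on each fibre, while $x_n$ is a submersion on the base.

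(ii) For $n<4\kappa$, put $\lambda_{n-1}=-1$ and use the last $\kappa$ entries to make $p_{n-1}=0$. This is possible because $Df$ is invertible. Call the result $\lambda^{(n)}$. It has $p_l=0$ for $l<n$ and $p_n=\eta(x_{n-1})$, so it lies in the fibre if $a=0$ or $n>m$.

If $a=i\geq1$ and $n<m$, subtract the multiple of $\lambda^{(m)}$ that makes $p^i_m=0$. This multiple exists because $\eta^i(x_{m-1})\ne0$, and subtracting it changes neither $p_0$ nor $p_n$.

For $n\ge4\kappa$, put $\lambda_{n+r}=1$ and use $[m,m+\kappa)$ to make $p_m=0$.

(iii) Use $[m,m+\kappa)$ to prescribe $p_m$, and then $[0,\kappa)$ to make $p_0=0$. ∎

A *family* is an analytic map that assigns, to each $(\omega,\lambda)$ in a non-empty open subset of $\Lambda_a$, a primed trajectory critical over $(\Psi(\omega),\lambda)$. Such a trajectory could in principle use noise at many slots. The next lemma shows that in two long stretches it uses none.

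**Lemma 4.** *Suppose that $M'\le M$ and that a family exists. Then $M'=M$. For $n=\kappa$ and $n=4\kappa$, the map $x'_n$ is a submersion and $x'_n$ has the same record as $x_n$.*

*Proof.* Along a smooth family of critical trajectories we have $p_n\,d\upsilon_n=0$, because $\upsilon^i_n$ vanishes near any point where $p^i_n\ne0$. Write $y_n=\psi(x_n)$. Then (5) gives

$$p_n\,dx_n=\lambda_n\,dy_n+p_{n+1}(dx_{n+1}-d\upsilon_{n+1})=\lambda_n\,dy_n+p_{n+1}\,dx_{n+1}.$$

The same holds for the primed trajectories, with the same $y$ and $\lambda$. Summing, we obtain an identity of one-forms:

$$p_n\,dx_n=\sum_{l\ge n}\lambda_l\,dy_l=p'_n\,dx'_n .\tag{7}$$

Let $n\in[\kappa,2\kappa]\cup[4\kappa,5\kappa]$. By Lemma 3(i), the two-form $\sum_i dp^i_n\wedge dx^i_n$ has rank $2M$. By (7), it equals $\sum_j dp'^j_n\wedge dx'^j_n$, whose rank is at most the rank of the map $(x'_n,p'_n)$. Hence $M'=M$ and $(x'_n,p'_n)$ is a submersion.

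Every component of $p'_n$ is therefore non-zero on a dense set, and criticality forces $\upsilon'_n\equiv0$. So both trajectories are noise-free for $\kappa$ steps after time $\kappa$ and after time $4\kappa$. They have the same readings, and by the choice of $\kappa$ the records agree. ∎

**Lemma 5.** *Suppose that both GDSs are observable, that $M'=M$, and that the set $U$ of Section 3.2 is dense. Over each point of a dense open subset of $\Lambda_a$, every primed critical trajectory has the following properties.*

1. *$x'_n=h(x_n)$ for $0\le n\le L$.*
2. *$p'^j_n\ne0$ at every primed slot with $\upsilon'^j_n=0$.*
3. *If $a=0$, it lies in $\mathcal F'_0$. If $a=i\ge1$, it lies in $\mathcal F'_j$ for a vertex $j$ such that $Dh(x_m)e_i$ is parallel to $e_j$.*

*In particular, such a trajectory is clean. Taking the two GDSs equal, $\omega$ itself is clean for all $(\omega,\lambda)$ in a dense open subset of $\Lambda_a$.*

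*Proof.* Remove a closed nowhere dense set so that $x_0,\dots,x_L$ and $f(x_{m-1})$ lie in $U$, and so that the primed functions in (O2) are non-zero at every $h(x_n)$. Put $\tilde p_n=p_n\,Dh(x_n)^{-1}$. Call a time $n\ge1$ *ordinary* unless $n=m$ and $a\ne0$.

Let $(n,j)$ be a primed slot at an ordinary time. By (1) and Lemma 3(ii), on each fibre $\tilde p_n$ takes the value $\eta'(h(x_{n-1}))$ or the value $d\psi'_{r'_j}(h(x_n))$. So $\tilde p^j_n$ is a non-zero linear function on each fibre. Remove its zero set as well, for each such slot.

Suppose that the points carrying a trajectory that violates one of properties 1–3 are dense in some open set. They form a locally definable set, so by (A2) there is a family consisting of violating trajectories. By Lemma 4, $x'_n=h(x_n)$ for $n=\kappa$ and $n=4\kappa$. Whenever $x'_n=h(x_n)$ throughout the family, (7) gives $p'_n=\tilde p_n$, since $x_n$ is a submersion. We propagate this equality across each ordinary time $n$.

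*Backwards.* If $x'_n=h(x_n)$, then $p'_n=\tilde p_n$ is non-zero at every slot, so $\upsilon'_n=0$. Since also $\psi'(x'_{n-1})=\psi(x_{n-1})$, the states $x'_{n-1}$ and $x_{n-1}$ have the same record. Thus $x'_{n-1}=h(x_{n-1})$.

*Forwards.* If $x'_{n-1}=h(x_{n-1})$, then solving (5) for $p'_n$ and using (1) gives $p'_n=\tilde p_n$. Again $\upsilon'_n=0$, and so $x'_n=h(x_n)$.

This proves property 1, and also properties 2 and 3 when $a=0$.

Let $a=i\geq1$ and fix $\omega$. By Lemma 3(iii), as $\lambda$ varies, $p'_m=\tilde p_m$ fills an open subset of the hyperplane that annihilates $Dh(x_m)e_i$. The noise $\upsilon'_m=h(x_m)-h(f(x_{m-1}))$ does not depend on $\lambda$, and it is non-zero because $h$ is injective. If $\upsilon'^j_m\ne0$, then $p'^j_m$ vanishes on the hyperplane, so $Dh(x_m)e_i$ is parallel to $e_j$. Hence there is exactly one such $j$, and for most $\lambda$ the other components of $p'_m$ are non-zero.

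In both cases some member of the family satisfies properties 1–3, which is a contradiction. ∎

### 5.3 Identifying the network

We first separate the signal from the measurement noise. The second half of the proof is the argument of [23].

**Lemma 6.** *Suppose that two observable GDSs have observation processes with the same law. After moving a constant from $\psi'$ to the primed measurement noise, their signals have the same law, and so do their measurement noises.*

*Proof.* Put $\gamma(z)=\mathbb E e^{\mathrm izS_0}$ and $\Gamma(\zeta,z)=\mathbb E\exp(\mathrm i\,\zeta\cdot S+\mathrm izS_{L+1})$. These are entire functions of exponential type. We claim that $\Gamma(\cdot,z)\not\equiv0$ for every $z\in\mathbb C$.

Let $w(\omega)=\mathbb E[e^{\mathrm izS_{L+1}}\mid\omega]$. This is an average over the noise at the pairs $(L+1-r_i,i)$. Let $C_q$ denote averaging over the noise of the vertices of depth $q$. As in (4), on the quiet face we have $w=g_R(x_{L+1-R})$, where

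$$g_0=C_0e^{\mathrm iz\psi},\qquad g_q=C_q(g_{q-1}\circ F_q).$$

Each $C_q$ preserves analyticity, and it is injective because no Fourier coefficient of the noise vanishes. Composition with $F_q$ is injective on analytic functions because the image of $F_q$ has interior. So $w\ne0$ on a dense open subset of $\mathcal F_0$. By Lemmas 5 and 2(b), the complex measure $\mathbb E[e^{\mathrm izS_{L+1}};\,S\in\cdot\,]$ is non-zero. Its Fourier transform is $\Gamma(\cdot,z)$, which proves the claim.

The characteristic functions of the measurement noises do not vanish near $0$. They cancel when the joint characteristic function of the observations is divided by the product of its marginals. By analytic continuation,

$$\Gamma(\zeta,z)\,\gamma'(z)\prod_n\gamma'(\zeta_n)=\Gamma'(\zeta,z)\,\gamma(z)\prod_n\gamma(\zeta_n)$$

everywhere. Given $z$, choose $\zeta$ with $\Gamma(\zeta,z)\prod_n\gamma'(\zeta_n)\ne0$. The identity then shows that the ratio $\gamma'/\gamma$ of the two characteristic functions is holomorphic near $z$. By symmetry it is entire and has no zeros. Hadamard's factorisation theorem gives $\gamma'(z)=e^{\mathrm i\beta z}\gamma(z)$, where $\beta=\mathbb ES'_0-\mathbb ES_0$ is real.

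After moving this constant, $\gamma'=\gamma$. The zeros of $\gamma$ are isolated, so the two measurement noises have the same characteristic function. All joint characteristic functions of the two signals then agree near $0$, and hence everywhere. ∎

**Theorem 1.** *Suppose that two observable GDSs have observation processes with the same law. Then $M'=M$. Moreover, there are a permutation $\pi$, signs $\sigma_i$, angles $\alpha_i$ and a constant $\beta$ such that the map $H(x)^{\pi(i)}=\sigma_ix^i+\alpha_i$ satisfies*

$$f'\circ H=H\circ f,\qquad \psi'\circ H=\psi+\beta,\qquad \rho'^{\pi(i)}(\sigma_it)=\rho^i(t)\quad(t\ne0),$$

*and $\varepsilon'_n$ has the law of $\varepsilon_n-\beta$. In particular, $\pi$ is an isomorphism from $G$ to $G'$.*

*Proof.* By Lemma 6 we may assume that the signals have the same law. By symmetry we may assume that $M'\le M$. We apply Lemma 2 with $w=1$, so $J(\tau)$ is the same for both systems.

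*Step 1: the number of vertices.* By Lemma 5, the unprimed trajectory is clean on a dense open subset of each $\Lambda_a$. At these points $J(\tau)$ decays only polynomially for a suitable $\chi$. By Lemma 2(a), each of them carries a primed critical trajectory. By (A2), every non-empty open subset of $\Lambda_0$ therefore contains the domain of a family, and Lemma 4 gives $M'=M$.

Since $x'_\kappa$ is a submersion, we can shrink the domain so that $x'_\kappa$ is resolved. Then $x_\kappa$ ranges over an open subset of $U$. As $f$ is onto, $x_\kappa$ can be placed in any given open set, so $U$ is dense.

Lemma 5 now applies to the two systems. Over a dense open subset of $\Lambda_a$, both have clean trajectories. The correspondence $x'_n=h(x_n)$ is a local diffeomorphism between their faces, because it preserves the readings and $\Psi$ is an immersion. So the same phase $\varphi$ serves for both. The exponents $K$ in (6) must then agree. Since $\chi$ is arbitrary, the amplitudes $A$ also agree as densities on the face.

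*Step 2: the vertices.* By property 3 of Lemma 5, $Dh(x)e_i$ is parallel to a coordinate axis for a dense set of $x$, and hence for all $x\in U$. So there is a locally constant permutation $\pi_x$ such that, near $x$, the component $h^{\pi_x(i)}$ depends only on $x^i$.

The exponent $K$ of $\mathcal F_0$ exceeds that of $\mathcal F_i$ by $k_i$, and likewise in the primed system. Therefore $k'_{\pi_x(i)}=k_i$. By (O2), $r_i$ is the least $l$ with $\partial_i\psi_l\not\equiv0$, so (1) gives $r'_{\pi_x(i)}=r_i$.

*Step 3: $h$ is locally affine.* Put $s_i(x)=|\partial_ih^{\pi_x(i)}(x)|$. On the quiet face, the slot $(n,i)$ corresponds to the primed slot $(n,j)$ with $j=\pi_{x_n}(i)$, and $|p^i_n|=s_i(x_n)\,|p'^j_n|$. Equating the absolute values of the two amplitudes, the covectors cancel and we obtain

$$\prod_{i=1}^M\ \prod_{n=1}^{L-r_i}s_i(x_n)^{k_i}=C(L)\,\frac{\mu(x_0)}{\mu'(h(x_0))\,|\det Dh(x_0)|}\tag{8}$$

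on a dense open set of $x_0$, where $C(L)>0$ is a constant. Dividing (8) for $L+1$ by (8) for $L$ shows that

$$\prod_{i=1}^M s_i(x_{L+1-r_i})^{k_i}$$

is constant. Locally, its $i$th factor depends only on $x^i_{L+1-r_i}$. By (4), these $M$ quantities are local coordinates on a dense open set of $x_0$. Each factor is therefore locally constant there. It follows that $ds_i=0$ on a dense subset of $U$, and hence on $U$. So $h$ is locally affine.

*Step 4: the maps.* On a small ball, $h$ agrees with an affine map $H(x)=Ex+\alpha$ of $\mathbb R^M$, where $E$ has one non-zero entry in each row and column. By analyticity, $\psi_l=\psi'_l\circ H$ on all of $\mathbb R^M$.

If $H(x)$ is resolved, then $H(x+2\pi e_i)$ has the same record and must be the same point of the torus. So $E$ has integer entries. The same argument applies to $E^{-1}$, so $E$ is a signed permutation matrix. The states $H(f(x))$ and $f'(H(x))$ have the same record. They are therefore equal for a dense set of $x$, and hence for all $x$.

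*Step 5: the noise.* Change the primed coordinates so that $H$ is the identity. Then $f'=f$, $\psi'=\psi$ and $h$ is the identity. Equality of the amplitudes on $\mathcal F_i$ now says that $\mu(x_0)\rho^i(t)$ is a constant multiple of $\mu'(x_0)\rho'^i(t)$. This holds on a dense set, and by continuity for all $x_0$ and all $t\ne0$. Both noise densities integrate to one, so $\rho'^i=\rho^i$. ∎

### 5.4 A consistent score

Define a *catalogue* to be a sequence $\Theta_1,\Theta_2,\dots$ of non-empty classes of observable GDSs with the following properties. Within $\Theta_k$ the graph $G_k$ is fixed, the tuple $(f,\psi,\rho^1,\dots,\rho^M)$ ranges over a set that is compact for uniform convergence, and the measurement noise is arbitrary. The number of vertices may vary with $k$.

Catalogues can be very large. For example, draw the size, the graph and the sensed set at random, subject to the path condition. Draw the maps as in Lemma 1, and use Laplace noise with random scales. By inner regularity, one catalogue contains almost every system under this prior.

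For each window length, take a countable uniformly dense set of compactly supported continuous functions with values in $[0,1]$. List all these functions as $t_1,t_2,\dots$, so that $t_q$ uses at most $q$ consecutive readings. Given data $D=(y_1,\dots,y_N)$, let $P_Nt_q$ be the sum of $t_q$ over the available windows, divided by $N$. Let $\mathcal P_k$ be the set of laws of the observation processes of $\Theta_k$, and put $d(P,Q)^2=\sum_q2^{-q}(Pt_q-Qt_q)^2$. The score is

$$g(k:D)=-N\inf_{Q\in\mathcal P_k}d(P_N,Q)^2-a(N)\,k .\tag{9}$$

This has the penalised form used in [1], with a quadratic measure of fit in place of the log-likelihood.

**Theorem 2.** *Suppose that $a(N)=o(N)$ and $\liminf a(N)/\log N>0$, as for the BIC penalty $a(N)=\frac12\log N$. Let the data come from any GDS in the catalogue. Then almost surely, for all large $N$, the score (9) has a unique maximiser $k$, and $G_k$ is isomorphic to the true graph.*

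*Proof.* Let $P$ be the true law. The transition density is bounded below, so the hidden chain forgets its state at a uniform geometric rate. The usual martingale decomposition then writes $N(P_Nt_q-Pt_q)$ as a martingale with increments $O(q)$, plus a term $O(q)$. The inequalities of Doob, Burkholder and Jensen give

$$\mathbb E\max_{N\le2^j}\big(N^2d(P_N,P)^2\big)^2=O(4^j).$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $N\,d(P_N,P)^2=O((\log N)^{3/4})=o(a(N))$.

Next, if $Q_l\in\mathcal P_k$ and $d(Q_l,P)\to0$, then $P\in\mathcal P_k$. Indeed, the laws of a single reading are tight and the signals are uniformly bounded, so the measurement noises are tight. Along a subsequence, all parts of the model converge. The stationary laws converge too, by uniqueness, and the limiting model has law $P$.

Let $k^*$ be the least index with $P\in\mathcal P_{k^*}$. Then $g(k^*:D)\ge-a(N)k^*-o(a(N))$. For $k>k^*$ we have $g(k:D)\le-a(N)(k^*+1)$. For each of the finitely many $k<k^*$, the distance from $P$ to $\mathcal P_k$ is positive, so $g(k:D)$ is eventually below a negative multiple of $N$. Thus $k^*$ is eventually the unique maximiser. By Theorem 1, $G_{k^*}$ is isomorphic to the true graph. ∎

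### 5.5 Model dimension and information transfer

Theorem 1 compares observable systems. The rank argument also constrains explanations of the signal that are not observable.

**Proposition 1.** *Let an observable GDS have $M$ vertices. Consider any system with the same signal law that satisfies Definition 1, except that some of its noise densities may be smooth. Then at least $M$ of its vertices have a kink.*

*Proof.* In Lemma 2(a), we can integrate by parts in a slot with smooth noise whatever its value. So every clean point of $\Lambda_0$ carries a primed critical trajectory with $p'^j_n=0$ at all smooth vertices $j$. Choose a family of these by (A2). The exterior derivative of (7) at $n=\kappa$ has rank $2M$ on the left. On the right, its rank is at most twice the number of vertices with a kink. ∎

The score of [1] is expressed through transfer entropies between *readings*. Theorem 1 gives access to the transfer entropies between the hidden *states*.

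**Proposition 2.** *For an observable GDS, the law of $(Y_n)$ determines, up to relabelling the vertices, the conditional transfer entropies*

$$T_{j\to i}=I\big(X^i_{n+1};X^j_n\ \big|\ (X^l_n)_{l\ne j}\big),\qquad j\neq i.$$

*Moreover, $T_{j\to i}>0$ exactly when $j\to i$ is an edge.*

*Proof.* The map $H$ of Theorem 1 acts on each vertex separately, so it preserves conditional mutual information. Given $X_n=x$, the law of $X^i_{n+1}$ is $\rho^i$ translated by $f^i(x)$, and distinct translates are distinct laws. Since $\mu>0$, the conditional independence expressed by $T_{j\to i}=0$ holds exactly when $\partial_jf^i\equiv0$. ∎

## 6 Discussion and future work

We have shown that one scalar time series determines an observable noisy network, including the units that are never measured. This answers the identifiability question behind [1] for analytic circle-valued units with kinked noise, without acyclicity and without a sensor at every vertex.

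The dynamical noise is essential. Without it, conjugating $f$ by any analytic diffeomorphism that fixes the sensed coordinates leaves the readings unchanged and can alter the graph. Independent noise at the vertices singles out the coordinate axes, and the kinks make those axes visible in the law of the data.

The results have limits. Exactly Gaussian noise is not covered, although arbitrarily small perturbations of it are. A smooth noise density removes the singularities that we use, so that case needs a different idea. We have also not treated densities with several kinks, maps with critical points, or non-compact state spaces.

Finally, Theorem 2 gives neither a sample size nor an efficient search. The exponent $K$ in (6) grows with the number of vertices and with the length of the window, so the singularities are faint in large networks. The same argument with several sensors should need shorter windows. It would be valuable to determine how the number and placement of sensors govern the amount of data required.
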